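# Sharp ε-optimality bounds for reflected BSDEs with default time and unbounded stochastic Lipschitz coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study optimal stopping under an $f$-expectation in the filtration of a Brownian motion and a default time, under immersion. The barrier is regulated and right-upper semi-continuous. The driver is stochastic Lipschitz and satisfies the usual comparison condition in the jump variable. Elmansouri and El Otmani showed that stopping when the solution of the reflected BSDE comes within $\varepsilon$ of the barrier loses at most $c\varepsilon$, provided the integrated Lipschitz coefficient $A_T$ is bounded. We determine how far this proviso can be relaxed in their weighted $L^2$ setting, for every weight exponent $\beta>2$.

If $A$ has BMO norm at most $b<3/4$, the loss is at most $\varepsilon/(2\sqrt{1-b}-1)$, and this constant is optimal. At $b=3/4$ the worst loss at time zero is of order $\varepsilon\log(1/\varepsilon)$. If only $\mathbb Ee^{\kappa A_T}<\infty$, the optimal Hölder exponent of the loss at time zero is $(\beta-2)/(\beta-\kappa)$ for $0\le\kappa<2$, and $1$ for $\kappa\ge2$. For drivers that ignore the jump variable, the critical values $3/4$ and $2$ become $2\log(3/2)$ and $3/2$. All lower bounds come from explicit examples with zero barrier and affine driver.

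**Keywords:** Reflected BSDEs, default time, stochastic Lipschitz coefficient, $f$-expectation, $\varepsilon$-optimal stopping, lower bounds.

## 1 Introduction

Nonlinear backward stochastic differential equations (BSDEs) go back to Pardoux and Peng [15], and their reflected version (RBSDEs) to El Karoui et al. [7]. The state process $Y$ of an RBSDE with lower barrier $L$ is the value of the problem of stopping $L$ under the nonlinear expectation $\mathcal E^f$ generated by the driver $f$. When $L$ is discontinuous, an optimal time need not exist. Starting from a stopping time $\sigma$, one then uses the rule $\eta^\varepsilon_\sigma$, whose *loss* is $R_\sigma(\varepsilon)$:
$$
\eta^\varepsilon_\sigma:=\inf\{t\ge\sigma:Y_t\le L_t+\varepsilon\},\qquad R_\sigma(\varepsilon):=Y_\sigma-\mathcal E^f_{\sigma,\eta^\varepsilon_\sigma}(L_{\eta^\varepsilon_\sigma}).\tag{1}
$$

For deterministic Lipschitz constants, the bound $R_\sigma(\varepsilon)\le c\varepsilon$ is due to Quenez and Sulem [17] for right-continuous barriers, and to Grigorova et al. [9] for right-upper semi-continuous ones. The theory was extended to arbitrary optional barriers in [10]. Equations with regulated barriers are treated in [12], and equations with a default jump in [4].

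Random Lipschitz coefficients were introduced by El Karoui and Huang [6]. Later well-posedness results include [2] under a BMO condition, [16] for reflected equations in general filtrations, and [19] in weighted $L^p$ spaces. Elmansouri and El Otmani [8] combine such coefficients with a default time of intensity $\gamma$ and a regulated barrier. Their driver has Lipschitz coefficients $\mu$, $\theta$, $\nu\gamma$ in $(y,z,u)$, and their spaces carry the weight $e^{\beta A}$, where
$$
A_t=\int_0^t(\mu_s+\theta_s^2+\nu_s^2\gamma_s)\,ds .\tag{2}
$$
Their existence theorem allows $A_T$ to be unbounded. Their application to optimal stopping does not. The representation of $Y$ as a value process and the bound $R_\sigma(\varepsilon)\le c\varepsilon$ in [8, Theorem 6] both assume $A_T\in L^\infty$.

In this paper we keep the other assumptions of that theorem, fix any $\beta>2$, and ask what survives without boundedness. The representation always survives (Theorem 1). The linear bound survives exactly up to the thresholds below. Here $b$ is a bound on $\mathbb E[A_T-A_\sigma\mid\mathcal F_\sigma]$ over all stopping times, and $\kappa$ is such that $\mathbb Ee^{\kappa A_T}<\infty$.

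| | general driver | driver independent of $u$ |
|---|---|---|
| $R_\sigma(\varepsilon)\le c\varepsilon$ a.s. is guaranteed iff | $b<3/4$ | $b<2\log(3/2)$ |
| best constant $c$ | $1/(2\sqrt{1-b}-1)$ | $1/(3-2e^{b/2})$ |
| $R_0(\varepsilon)=O(\varepsilon)$ is guaranteed iff | $\kappa\ge2$ | $\kappa\ge3/2$ |
| best Hölder exponent for smaller $\kappa$ | $\dfrac{\beta-2}{\beta-\kappa}$ | $\dfrac{\beta-2+\kappa/3}{\beta-\kappa}$ |

Thus a single default changes both thresholds, and it does so in two different ways. The value $3/4$ comes from long survival under an exploding intensity, with $\nu\le 1/2$. The value $2$ comes from a large jump coefficient, with constant intensity. Theorems 4 and 5 also give the exact exponent when $\nu$ at default has a finite moment of order $m$, in which case the critical $\kappa$ is $3m/(2m-1)$. We know of no earlier sharp rate for (1) with unbounded coefficients.

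The argument uses several known tools. The pathwise properties of $\eta^\varepsilon_\sigma$ are those of [9, Lemma 4.1]. Linearization with a default jump follows [4], and moment estimates for stochastic exponentials are in the spirit of [11, 14]. For the BMO bound we use the Bellman function method, as in the sharp John–Nirenberg inequality of Slavin and Vasyunin [18]. The classical energy inequality $\mathbb Ee^{\kappa A_T}\le(1-\kappa b)^{-1}$ (see [3, Chapter VI]), combined with Hölder's inequality, reaches only $b<1/2$, or $b<2/3$ for drivers independent of $u$.

Section 2 fixes the notation and studies the adjoint processes. Section 3 states the problem, represents the loss, and introduces the test problems behind all lower bounds. Sections 4 and 5 treat the BMO condition and exponential moments. The Appendix proves well-posedness for $\beta>2$.

## 2 Preliminaries

Fix $T>0$. Let $B$ be a one-dimensional Brownian motion, $\tau>0$ a random time, and $H_t=\mathbf 1_{\{\tau\le t\}}$. Let $\mathbb F$ be the usual augmentation of the filtration of $(B,H)$. As in [8], we assume the following.

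**Hypothesis (H).** $B$ is an $\mathbb F$-Brownian motion, and $M=H-\int_0^\cdot\gamma_s\,ds$ is an $\mathbb F$-martingale for a predictable $\gamma\ge0$ vanishing after $\tau$.

Every square-integrable martingale is then a constant plus a stochastic integral with respect to $(B,M)$; see [13], [5] and [8, Theorem 1]. We write $\mathcal T_{[\sigma,T]}$ for the set of stopping times with values in $[\sigma,T]$.

A process is *regulated* if its paths have finite left and right limits. For a non-decreasing regulated $K$ we write $K=K^*+\sum_{s<\cdot}\Delta_+K_s$, where $\Delta_+K_s=K_{s+}-K_s$ and $K^*$ is right-continuous.

Let $\mu,\theta,\nu\ge0$ be predictable, define $A$ by (2), and assume $A_T<\infty$ a.s. Put $a=\mu+\theta^2+\nu^2\gamma$ and $\alpha^2=1+a$. We use the following spaces.

- $\mathcal S^2_\beta$: optional regulated $Y$ with $\mathbb E\sup_te^{\beta A_t}Y_t^2<\infty$.
- $\mathcal S^{2,\alpha}_\beta$: optional $Y$ with $\mathbb E\int_0^Te^{\beta A_t}\alpha_t^2Y_t^2\,dt<\infty$.
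- $\mathcal H^2_\beta$: predictable $Z$ with $\mathbb E\int_0^Te^{\beta A_t}Z_t^2\,dt<\infty$.
- $\mathcal M^2_{\gamma,\beta}$: predictable $U$ with $\mathbb E\int_0^Te^{\beta A_t}U_t^2\gamma_t\,dt<\infty$.

**Definition 1.** A predictable triple $(\delta,\varphi,\lambda)$ is *admissible* if $|\delta|\le\mu$, $|\varphi|\le\theta$, $|\lambda|\le\nu$ and $\lambda\ge-1$. Its *adjoint process* from $\sigma\in\mathcal T_{[0,T]}$ is the non-negative solution of
$$
d\Lambda^\sigma_t=\Lambda^\sigma_{t-}(\delta_t\,dt+\varphi_t\,dB_t+\lambda_t\,dM_t),\quad t>\sigma,\qquad\Lambda^\sigma_\sigma=1 .
$$
We write $\Lambda=\Lambda^0$.

**Lemma 1.** *Let $\eta\in\mathcal T_{[\sigma,T]}$ and $\Theta_\eta=\Lambda^\sigma_\eta e^{-(A_\eta-A_\sigma)}$.*

*(i) $\mathbb E[\Theta_\eta^2\mid\mathcal F_\sigma]\le1$.*

*(ii) If $m\in[2,\infty]$ and $\frac1p=\frac13+\frac1{3m}$, then $\|\Theta_\eta\|_p\le\|1+\nu_\tau\mathbf 1_{\{\tau\le T\}}\|_m^{1/3}$.*

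**Proof.** By Itô's formula, the drift of $\Theta^2$ is $\Theta^2(2\delta+\varphi^2+\lambda^2\gamma-2a)\le0$. A non-negative local supermartingale is a supermartingale, and (i) follows.

For (ii), let $J_t=1+\lambda_\tau^+\mathbf 1_{\{\sigma<\tau\le t\}}$. The drift of $\Theta^3/J$ is $\Theta^3/J$ times
$$
3\delta+3\varphi^2+\gamma\Big(\frac{(1+\lambda)^3}{1+\lambda^+}-1-3\lambda\Big)-3a .
$$
The bracket equals $\lambda^2-\lambda$ for $\lambda\ge0$, and $3\lambda^2+\lambda^3$ for $-1\le\lambda\le0$. In both cases it is at most $3\lambda^2$, so $\mathbb E[\Theta_\eta^3/J_\eta]\le1$. Now apply Hölder's inequality to $\Theta_\eta=(\Theta_\eta^3/J_\eta)^{1/3}J_\eta^{1/3}$, with exponents $3$ and $3m$. ∎

**Lemma 2.** *Let $(\delta,\varphi,\lambda)$ be admissible, and let $C$ be adapted, regulated and non-decreasing, with $C^*$ predictable. Suppose that on $[\sigma,\eta]$*
$$
d\bar Y=-(\delta\bar Y+\varphi\bar Z+\lambda\gamma\bar U)\,dt-dC+\bar Z\,dB+\bar U\,dM,
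$$
*where $\int_\sigma^\eta(\bar Z^2+\bar U^2\gamma)\,dt<\infty$ a.s. and $\mathbb E\sup_{\sigma\le t\le\eta}e^{2A_t}\bar Y_t^2<\infty$. Then*
$$
\bar Y_\sigma=\mathbb E\Big[\Lambda^\sigma_\eta\bar Y_\eta+\int_{(\sigma,\eta]}\Lambda^\sigma_{s-}\,dC^*_s+\sum_{\sigma\le s<\eta}\Lambda^\sigma_s\Delta_+C_s\ \Big|\ \mathcal F_\sigma\Big].
$$

**Proof.** The time $\tau$ is totally inaccessible, so $C^*$ does not jump at $\tau$. By the product formula for regulated processes [12, Appendix], the expression in brackets, with $t$ in place of $\eta$, equals $\bar Y_\sigma$ plus the local martingale
$$
\int_\sigma^t\Lambda^\sigma_{s-}(\bar Z_s+\varphi_s\bar Y_{s-})\,dB_s+\int_\sigma^t\Lambda^\sigma_{s-}(\bar U_s+\lambda_s\bar Y_{s-}+\lambda_s\bar U_s)\,dM_s .
$$
Localize it by stopping times $\rho_n\in[\sigma,\eta]$ that equal $\eta$ for large $n$. We have
$$
|\Lambda^\sigma_{\rho_n}\bar Y_{\rho_n}|\le\Theta_{\rho_n}\sup_{\sigma\le t\le\eta}e^{A_t}|\bar Y_t| .
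$$
The first factor is bounded in $L^2$ by Lemma 1, and the second is a fixed element of $L^2$. So these variables are uniformly integrable. The terms in $C$ converge monotonically, and we may let $n\to\infty$. ∎

## 3 Problem presentation

### 3.1 The RBSDE and the assumptions on the data

We consider the equation
$$
\begin{cases}
Y_t=L_T+\int_t^Tf(s,Y_s,Z_s,U_s)\,ds+K_T-K_t-\int_t^TZ_s\,dB_s-\int_t^TU_s\,dM_s,\\[2pt]
Y\ge L,\qquad\int_0^T(Y_{s-}-L_{s-})\,dK^*_s+\sum_{s<T}(Y_s-L_s)\Delta_+K_s=0 .
\end{cases}\tag{3}
$$
A solution has $(Y,Z,U)\in(\mathcal S^2_\beta\cap\mathcal S^{2,\alpha}_\beta)\times\mathcal H^2_\beta\times\mathcal M^2_{\gamma,\beta}$. The process $K$ is adapted and non-decreasing, with $K_0=0$, $\mathbb EK_T^2<\infty$ and $K^*$ predictable.

**From now on $\beta>2$, and "data" always means data satisfying (H) and the following conditions.**

- **(A1)** $f$ is predictable, $f(\cdot,0,0,0)/\alpha\in\mathcal H^2_\beta$, and
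$$|f(t,y,z,u)-f(t,y',z',u')|\le\mu_t|y-y'|+\theta_t|z-z'|+\nu_t\gamma_t|u-u'| .$$
- **(A2)** The map $u\mapsto f(t,y,z,u)+\gamma_tu$ is non-decreasing.
- **(A3)** $L\in\mathcal S^2_{2\beta}$, and $L_{t+}\le L_t$ for all $t<T$.

**Remark 1.** These are the assumptions of [8, Section 5] without the boundedness of $A_T$. Condition (A2) is the condition $\lambda\ge-1$ of that paper. There, $a$ is required to be bounded away from zero. Replacing $\mu$ by $\mu+1$ achieves this, adds $T$ to $A_T$, and changes none of the spaces above.

**Proposition 1.** *Equation (3) has a unique solution. Let $\eta\in\mathcal T_{[0,T]}$, and let $\xi$ be $\mathcal F_\eta$-measurable with $\mathbb E[e^{\beta A_\eta}\xi^2]<\infty$. Then the BSDE with driver $f$, terminal time $\eta$ and terminal value $\xi$ has a unique solution in the same spaces, restricted to $[0,\eta]$.*

For sufficiently large $\beta$ this is [8, Theorems 4 and 7]. The Appendix gives a proof for all $\beta>2$. The value at time $\sigma\le\eta$ of the solution of this BSDE is denoted by $\mathcal E^f_{\sigma,\eta}(\xi)$.

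### 3.2 Representation of the value and of the loss

Put $N=\sup_te^{\beta A_t/2}(Y_t-L_t)$. This variable belongs to $L^2$.

**Theorem 1.** *Let $\sigma\in\mathcal T_{[0,T]}$, $\varepsilon>0$ and $\eta=\eta^\varepsilon_\sigma$. Then $D:=Y_\eta-L_\eta\in[0,\varepsilon]$, and for some admissible triple*
$$
R_\sigma(\varepsilon)=\mathbb E[\Lambda^\sigma_\eta D\mid\mathcal F_\sigma].\tag{4}
$$
*Consequently,*
$$
0\le R_\sigma(\varepsilon)\le\varepsilon^{1-2/\beta}\,\mathbb E[N^2\mid\mathcal F_\sigma]^{1/\beta}\qquad\text{and}\qquad Y_\sigma=\operatorname*{ess\,sup}_{\rho\in\mathcal T_{[\sigma,T]}}\mathcal E^f_{\sigma,\rho}(L_\rho).
$$

**Proof.** *Step 1: Linearization.* Let $\rho\in\mathcal T_{[\sigma,T]}$. Let $(Y',Z',U')$ solve the BSDE with terminal value $L_\rho$ at time $\rho$, and let $(\bar Y,\bar Z,\bar U)=(Y-Y',Z-Z',U-U')$. Take difference quotients of $f$ in one variable at a time, using left limits of $Y$ and $Y'$. This writes the difference of the drivers as $\delta\bar Y+\varphi\bar Z+\lambda\gamma\bar U$, with a triple that is admissible by (A1) and (A2).

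Lemma 2 with $C=K$ gives
$$
Y_\sigma-\mathcal E^f_{\sigma,\rho}(L_\rho)\ge\mathbb E[\Lambda^\sigma_\rho(Y_\rho-L_\rho)\mid\mathcal F_\sigma]\ge0,
$$
and the first inequality is an equality if $K_\rho=K_\sigma$.

*Step 2: The time $\eta$.* We have $Y-L>\varepsilon$ on $[\sigma,\eta)$, hence $Y_--L_-\ge\varepsilon$ on $(\sigma,\eta]$. The minimality condition in (3) gives $K_\eta=K_\sigma$, which proves (4).

Suppose that $D>\varepsilon$. Then $\eta<T$, $\Delta_+K_\eta=0$, and $\eta$ is a decreasing limit of times at which $Y\le L+\varepsilon$. Thus $Y_\eta=Y_{\eta+}\le L_{\eta+}+\varepsilon\le L_\eta+\varepsilon$, a contradiction.

*Step 3: Conclusion.* By (4) and Lemma 1(i), $R_\sigma(\varepsilon)^2\le\mathbb E[e^{2A_\eta}D^2\mid\mathcal F_\sigma]$. Moreover $e^{2A_\eta}D^2\le N^{4/\beta}\varepsilon^{2-4/\beta}$. Jensen's inequality gives the bound on $R_\sigma(\varepsilon)$. Letting $\varepsilon\to0$ and using Step 1 gives the representation of $Y_\sigma$. ∎

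**Remark 2.** If $f$ is non-increasing in $y$, then $\delta\le0$, and (4) gives $R_\sigma(\varepsilon)\le\varepsilon$. For general $f$, the same proof bounds the loss by $\varepsilon$ if the tolerance in (1) is replaced by $\varepsilon\exp(-\int_\sigma^t\mu_s\,ds)$. That rule requires $Y-L$ to be known to arbitrarily fine precision. Our subject is the fixed tolerance of [8].

### 3.3 A family of test problems

Put $t_i=iT/5$ for $i=1,\dots,4$.

**Lemma 3.** *Let $\delta\ge0$, $\varphi$ and $\lambda\ge-1$ be predictable and vanish after $t_4$. Take $(\mu,\theta,\nu)=(\delta,|\varphi|,|\lambda|)$ and assume $A_T<\infty$. Let $\Xi\ge0$ be $\mathcal F_{t_4}$-measurable, with $\mathbb E[e^{\beta A_T}\Xi^2]<\infty$. Then*
$$
L\equiv0,\qquad f(t,y,z,u)=\delta_ty+\varphi_tz+\lambda_t\gamma_tu+g_t,\qquad g_t=\frac{\Xi\,\mathbf 1_{\{t>t_4\}}}{T-t_4},
$$
*satisfy (A1)–(A3), and for every $\varepsilon>0$*
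$$
R_0(\varepsilon)\ge\mathbb E[\Lambda_T(\Xi\wedge\varepsilon)].\tag{5}
$$
*In particular, the choice $\Xi=e^{-\beta A_T}$ gives $\liminf_{\varepsilon\to0}R_0(\varepsilon)/\varepsilon\ge\mathbb E\Lambda_T$.*

**Proof.** The assumptions are immediate. Lemma 2 with $C=\int_0^\cdot g_s\,ds$ gives
$$
\mathcal E^f_{\sigma,\rho}(0)=\mathbb E\Big[\int_\sigma^\rho\Lambda^\sigma_sg_s\,ds\ \Big|\ \mathcal F_\sigma\Big].
$$
By Theorem 1, $Y_0=\mathbb E[\Lambda_T\Xi]$, and $Y_\sigma=\int_\sigma^Tg_s\,ds$ for stopping times $\sigma\ge t_4$.

Let $\hat\eta$ be the first time $t\ge t_4$ at which $\int_t^Tg_s\,ds\le\varepsilon$. Then $\eta^\varepsilon_0\le\hat\eta$, and $\int_0^{\hat\eta}g_s\,ds=(\Xi-\varepsilon)^+$. So the rule collects at most $\mathbb E[\Lambda_T(\Xi-\varepsilon)^+]$, which proves (5). The last assertion follows by monotone convergence. ∎

**Remark 3.** The bound (5) is not an artefact of the hitting rule. Replace $\Xi$ in the driver by $\Xi\wedge\varepsilon$ and by $-(\Xi\wedge\varepsilon)$. The cumulative rewards of the two problems differ by at most $2\varepsilon$ on every path, and their values are $\mathbb E[\Lambda_T(\Xi\wedge\varepsilon)]$ and $0$. Each stopping time earns opposite amounts in the two problems. Hence *every* stopping time loses at least half the right-hand side of (5) in one of them.

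Two of our examples need a Brownian motion with an infinite lifetime. For $t_1\le t<t_2$, set
$$
s(t)=\log\frac{t_2-t_1}{t_2-t},\qquad W_{s(t)}=\int_{t_1}^t\frac{dB_v}{\sqrt{t_2-v}} .\tag{6}
$$
Then $W$ is a Brownian motion on $[0,\infty)$, independent of $\mathcal F_{t_1}$. To use coefficients $(\delta^\circ,\varphi^\circ)$ *in the clock $s$* means to set $\delta_t=\delta^\circ_{s(t)}/(t_2-t)$ and $\varphi_t=\varphi^\circ_{s(t)}/\sqrt{t_2-t}$. Then $dA=(\delta^\circ+(\varphi^\circ)^2)\,ds$ and $d\Lambda=\Lambda(\delta^\circ ds+\varphi^\circ dW)$.

## 4 Linear ε-optimality under a BMO condition

For constants $k,b\ge0$, consider the following condition.

**(B$_{k,b}$)** We have $A=A'+A''$, where $A'=\int_0^\cdot a'_s\,ds$ and $A''=\int_0^\cdot a''_s\,ds$ with predictable $a',a''\ge0$, and
$$
A'_T\le k,\qquad\mathbb E[A''_T-A''_\sigma\mid\mathcal F_\sigma]\le b\quad\text{for all }\sigma\in\mathcal T_{[0,T]} .
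$$

The boundedness assumption of [8] is the case $b=0$. The case $k=0$ says that $A$ has BMO norm at most $b$. Define
$$
c(b)=\frac1{2\sqrt{1-b}-1}\quad\Big(b<\frac34\Big),\qquad c_0(b)=\frac1{3-2e^{b/2}}\quad\Big(b<2\log\frac32\approx0.811\Big).
$$

### 4.1 Upper bounds

**Theorem 2.** *Assume (B$_{k,b}$).*

*(i) If $b<3/4$, then $R_\sigma(\varepsilon)\le c(b)e^{2kc(b)}\varepsilon$ a.s., for all $\sigma$ and $\varepsilon$.*

*(ii) If $\nu\equiv0$ and $b<2\log(3/2)$, the same holds with $c_0(b)$ in place of $c(b)$.*

*(iii) If $k=0$ and $b=3/4$, then $R_0(\varepsilon)=O(\varepsilon\log(1/\varepsilon))$ as $\varepsilon\to0$.*

**Proof.** Let $X_t=\mathbb E[A''_T-A''_t\mid\mathcal F_t]\in[0,b]$, and write $dX=-a''\,dt+\zeta\,dB+\upsilon\,dM$. Since $X_\tau=X_{\tau-}+\upsilon_\tau$, we have $X_-+\upsilon\in[0,b]$ for $\gamma\,dt\otimes d\mathbb P$-almost every $(t,\omega)$. Fix $\sigma$ and $\varepsilon$, and take $\eta$ and the triple from Theorem 1.

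*Step 1: A drift inequality.* Let $V\ge0$ be of class $C^2$ on $[0,b]$. By Itô's formula, the drift of $\Lambda^\sigma V(X)$ is $\Lambda^\sigma\mathcal D$, where
$$
\mathcal D=\delta V-a''V'+\Big(\tfrac12\zeta^2V''+\varphi\zeta V'\Big)+\gamma\Big((1+\lambda)\big(V(X_-+\upsilon)-V\big)-\upsilon V'\Big).
$$
Here $V$, $V'$ and $V''$ are evaluated at $X_-$.

Suppose first that $b\le3/4$ and $V(x)=2\sqrt{1-b+x}+\text{const}$. Put $\varrho=\sqrt{1-b+X_-}\in[\frac12,1]$. Then $V'=1/\varrho$ and $V''=-1/(2\varrho^3)\le-V'/2$. The first bracket is therefore at most
$$
(\varphi\zeta-\zeta^2/4)V'\le\varphi^2V' .
$$
Define $d$ by $\sqrt{1-b+X_-+\upsilon}=\varrho+d$, so that $\upsilon=2\varrho d+d^2$. The second bracket equals
$$
2(1+\lambda)d-\frac{2\varrho d+d^2}{\varrho}=2\lambda d-\frac{d^2}\varrho\le\varrho\lambda^2\le\lambda^2V' .
$$
Hence
$$
\mathcal D\le\mu V+(\theta^2+\nu^2\gamma-a'')V' .\tag{7}
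$$

If $\nu\equiv0$ and $b<2\log(3/2)$, then (7) also holds for $V(x)=3-2e^{(b-x)/2}$. Indeed $V''=-V'/2$, and the second bracket is non-positive because $\lambda=0$ and $V$ is concave.

*Step 2: Proof of (i) and (ii).* For (i), take $V(x)=2\sqrt{1-b+x}-1$ and $c=c(b)$. For (ii), take $V(x)=3-2e^{(b-x)/2}$ and $c=c_0(b)$. In both cases
$$
1/c\le V\le1\le V'\le2\quad\text{on }[0,b].
$$
So (7) gives $\mathcal D\le a'V'\le2ca'V$. Thus $\Lambda^\sigma e^{-2c(A'-A'_\sigma)}V(X)$ is a non-negative supermartingale after $\sigma$. It follows that $\mathbb E[\Lambda^\sigma_\eta\mid\mathcal F_\sigma]\le ce^{2kc}$, and (4) concludes.

*Step 3: Proof of (iii).* For $n\ge1$, take $V(x)=2\sqrt{1/4+x}-1+1/n$. Then $1/n\le V\le1+1/n$ and $(1-1/n)V\le1\le V'$. By (7), $\mathcal D\le\mu(V-V')\le aV/n$. Therefore $\mathbb E[\Lambda_\eta e^{-A_\eta/n}]\le n+1$.

Split (4) according to whether $A_\eta\le n$. On the complement, $\Lambda_\eta D\le\Theta_\eta Ne^{-(\beta/2-1)n}$. With Lemma 1(i), we get
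$$
R_0(\varepsilon)\le e(n+1)\varepsilon+e^{-(\beta/2-1)n}\|N\|_2 .
$$
Take $n=\lceil\frac2{\beta-2}\log\frac1\varepsilon\rceil$. ∎

### 4.2 Lower bounds

**Theorem 3.** *For every $\beta>2$, the following hold with data satisfying (B$_{0,b}$), with $L\equiv0$ and $f$ affine.*

*(i) If $0<b<3/4$ and $c<c(b)$, there are data with $\liminf_{\varepsilon\to0}R_0(\varepsilon)/\varepsilon>c$. For $b=3/4$, there are data with*
$$
\liminf_{\varepsilon\to0}\frac{R_0(\varepsilon)}{\varepsilon\log(1/\varepsilon)}>0 .
$$
*In these examples $\theta\equiv0$ and $\nu\le1/2$.*

*(ii) If $0<b<2\log(3/2)$ and $c<c_0(b)$, there are data with $\nu\equiv0$ and $\liminf_{\varepsilon\to0}R_0(\varepsilon)/\varepsilon>c$. For $b=2\log(3/2)$, there are data with $\nu\equiv0$ and $R_0(\varepsilon)/\varepsilon\to\infty$.*

**Proof.** We use Lemma 3 with $\Xi=e^{-\beta A_T}$. Let $\mathsf e$ be a standard exponential variable independent of $B$.

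*Step 1: Proof of (i).* Let $G\in\sigma(B_{t_1})$ with $0<\mathbb P(G)<1$. Define a hazard rate $\tilde\gamma$ as follows: it is $0$ on $[0,t_1]$; on $G$ it equals $1/(t_2-t)$ for $t_1<t<t_2$; off $G$ it equals $1$ for $t>t_1$. Let $\tau$ be the time at which $\int_0^\cdot\tilde\gamma_s\,ds$ reaches $\mathsf e$.

This Cox construction satisfies (H), with $\gamma_t=\tilde\gamma_t\mathbf 1_{\{t\le\tau\}}$. It also satisfies the requirement of [8] that $\mathbb P(\tau\ge t)>0$ for all $t$. On $G$, the default occurs before $t_2$.

Put $\ell=1-\sqrt{1-b}\in(0,\frac12]$, so that $b-\ell^2=2\ell(1-\ell)>0$. Choose
$$
\delta=(b-\ell^2)\gamma\,\mathbf 1_G,\qquad\varphi=0,\qquad\lambda=-\ell\,\mathbf 1_G\mathbf 1_{(t_1,t_2]} .
$$
Then $a=b\gamma\mathbf 1_G$ and $A_T=b\,\mathsf e\,\mathbf 1_G$. By lack of memory, $\mathbb E[A_T-A_t\mid\mathcal F_t]$ equals $b\,\mathbb P(G\mid\mathcal F_t)$ for $t\le t_1$, and $b\,\mathbf 1_G\mathbf 1_{\{t<\tau\}}$ afterwards. So (B$_{0,b}$) holds.

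On $G$, the Doléans-Dade formula gives $\Lambda_T=(1-\ell)e^{(b-\ell^2+\ell)\mathsf e}$. Note that $1-(b-\ell^2+\ell)=(1-\ell)(1-2\ell)$. For $b<3/4$, this yields
$$
\mathbb E[\Lambda_T\mid G]=\frac1{1-2\ell}=c(b),
$$
and it suffices to take $\mathbb P(G)$ close to $1$.

For $b=3/4$, we have $\Lambda_T=\frac12e^{\mathsf e}$ and $\Xi=e^{-3\beta\mathsf e/4}$ on $G$. For $\varepsilon<1$, (5) gives
$$
R_0(\varepsilon)\ge\mathbb P(G)\,\varepsilon\int_0^{\frac4{3\beta}\log\frac1\varepsilon}\tfrac12e^ve^{-v}\,dv=\frac{2\,\mathbb P(G)}{3\beta}\,\varepsilon\log\frac1\varepsilon .
$$

*Step 2: Proof of (ii).* Take $\tau=\mathsf e$, $\lambda=0$ and $0<h<b$. In the clock (6), we drive a process $X$, started at $b$, through successive rounds. Each round has two parts.

- For a time $h$, use $(\delta^\circ,\varphi^\circ)=(1,0)$ and let $dX=-ds$.
- Then use $(\delta^\circ,\varphi^\circ)=(0,\frac12)$ and let $dX=dW-\frac14ds$, until $X$ reaches $0$ or $b$.

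At $b$ a new round starts. At $0$ all coefficients are switched off.

The number of rounds is geometric, and their total duration has finite mean. So $X+A$ is a square-integrable martingale. Since $X$ ends at $0$, it equals $\mathbb E[A_T-A_\cdot\mid\mathcal F_\cdot]$, and (B$_{0,b}$) holds.

Weighting the second part of a round by its stochastic exponential changes the drift of $X$ to $+\frac14$. Under this weighting, the probability $\pi$ of returning to $b$ is computed from the scale function $e^{-x/2}$:
$$
1-\pi=\frac{e^{h/2}-1}{e^{b/2}-1}=\frac h{b'}+O(h^2),\qquad b':=2(e^{b/2}-1).
$$
The rounds are independent, so
$$
\mathbb E\Lambda_T=\sum_{n\ge1}e^{nh}\pi^{n-1}(1-\pi).
$$
As $h\to0$, this tends to $1/(1-b')=c_0(b)$ if $b'<1$, and to $\infty$ if $b'=1$.

In the first case, choose $h$ small. In the second, which is $b=2\log(3/2)$, choose $h_i$ for which the sum is at least $2^i$. Then let $h$ be a function of $B_{t_1}$ that takes the value $h_i$ with probability $2^{-i}$, $i\ge1$. Condition (B$_{0,b}$) still holds, and $\mathbb E\Lambda_T=\infty$. Lemma 3 concludes. ∎

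## 5 Hölder rates under exponential moments

For $\kappa\ge0$ and $m\in[2,\infty]$, consider the following condition.

**(E$_{\kappa,m}$)** $\mathbb Ee^{\kappa A_T}<\infty$ and, if $m>2$, $\nu_\tau\mathbf 1_{\{\tau\le T\}}\in L^m$.

Condition (E$_{0,2}$) is void. Define
$$
q=\frac{3m}{2m-1}\in\Big[\frac32,2\Big],\qquad r=1-\frac{2(q-\kappa)}{q(\beta-\kappa)}\quad(\kappa<q),
$$
with $q=3/2$ for $m=\infty$. The exponent conjugate to $q$ is the $p$ of Lemma 1(ii). The cases $m=2$ and $m=\infty$ give the last two rows of the table in the Introduction. For $\kappa=0$, we have $r=1-2/\beta$ for every $m$.

### 5.1 Upper bound

**Theorem 4.** *Assume (E$_{\kappa,m}$). As $\varepsilon\to0$, we have $R_0(\varepsilon)=O(\varepsilon)$ if $\kappa\ge q$, and $R_0(\varepsilon)=o(\varepsilon^r)$ if $\kappa<q$.*

**Proof.** Let $\eta=\eta^\varepsilon_0$. Apply Hölder's inequality to (4), using Lemma 1(i) if $m=2$ and Lemma 1(ii) otherwise. This gives
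$$
R_0(\varepsilon)\le C\,\|e^{A_\eta}D\|_q,
$$
with $C$ independent of $\varepsilon$. For $\kappa\ge q$, the claim follows from $D\le\varepsilon$.

For $\kappa<q$, put $\vartheta=(q-\kappa)/(\beta-\kappa)$. Then $0<\vartheta\le q/\beta<q/2$, and
$$
e^{qA_\eta}D^q=(e^{\kappa A_\eta})^{1-\vartheta}\,(e^{\beta A_\eta}D^2)^{\vartheta}\,D^{q-2\vartheta}.
$$
Since $r=1-2\vartheta/q$, Hölder's inequality yields
$$
R_0(\varepsilon)\le C\,\big(\mathbb Ee^{\kappa A_T}\big)^{(1-\vartheta)/q}\,\big(\mathbb E[e^{\beta A_\eta}D^2]\big)^{\vartheta/q}\,\varepsilon^r .
$$
Finally, $e^{\beta A_\eta}D^2\le N^2\wedge(\varepsilon^2e^{\beta A_T})$. Its expectation tends to $0$ by dominated convergence. ∎

### 5.2 Lower bound

**Theorem 5.** *Let $\beta>2$, $m\in[2,\infty]$ and $0\le\kappa<q$. Let $(w_i)_{i\ge1}$ be non-negative and summable. There are data satisfying (E$_{\kappa,m}$), and a constant $c>0$, such that*
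$$
R_0(\varepsilon)\ge c\,w_i\,\varepsilon^r\qquad\text{for all }i\ge1\text{ and }e^{-i}\le\varepsilon<e^{-i+1}.
$$
*The time $\tau$ is standard exponential and independent of $B$, the barrier is zero, and the driver is affine. Moreover $\theta\equiv0$ if $m=2$, and $\nu\equiv0$ if $m=\infty$.*

**Proof.** We may assume $\sum_iw_i\le1$. Let $I$ be an integer-valued function of $B_{t_1}$ with $\mathbb P(I=i)=w_i$ for $i\ge1$, and $I=0$ otherwise. On $\{I=0\}$ all coefficients vanish. On $\{I=i\}$ we use the parameters
$$
n=\frac{2i}{\beta-\kappa},\qquad\chi=\kappa n,\qquad j=\frac\chi m,\qquad\ell=\frac{\chi-2j}3 .
$$
They satisfy $0\le\ell\le n$, $3\ell+2j=\chi$ and $\ell+j=\chi/p$. In Steps 1–3, probabilities are conditional on $\{I=i\}$.

*Step 1: The Brownian phase.* In the clock (6), use $(\delta^\circ,\varphi^\circ)=(0,1)$ until the time
$$
\varsigma=\inf\{s\ge0:W_s\ge\tfrac32s+\ell\ \text{ or }\ W_s\le\tfrac52s-1\}.
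$$
The two lines meet at $s=\ell+1$, so $\varsigma\le\ell+1$. Since $W_\varsigma\ge\frac52\varsigma-1$, optional stopping gives
$$
\mathbb Ee^{2\varsigma}\le e\,\mathbb Ee^{W_\varsigma-\varsigma/2}=e .\tag{8}
$$
Let $S=\{W_\varsigma=\frac32\varsigma+\ell\}$. The density $e^{3W_\varsigma-9\varsigma/2}$ equals $e^{3\ell}$ on $S$, and it gives $W$ the drift $3$ up to time $\varsigma$. A Brownian motion with drift $3$ never meets the lower line with probability $1-e^{-1}$. Hence
$$
(1-e^{-1})e^{-3\ell}\le\mathbb P(S)\le e^{-3\ell}.
$$
This phase adds $\varsigma$ to $A$. On $S$, it multiplies $\Lambda$ by $e^{W_\varsigma-\varsigma/2}=e^{\ell+\varsigma}$.

*Step 2: The default phase.* Let $h=(1\wedge\frac T5)e^{-2j}$, and take $\lambda=(e^j-1)\mathbf 1_S\mathbf 1_{(t_2,t_2+h]}$. This phase adds at most $1$ to $A$. Let
$$
F=S\cap\{t_2<\tau\le t_2+h\}\in\mathcal F_{t_3}.
$$
By independence,
$$
c_1e^{-\chi}\le\mathbb P(F)\le e^{-\chi},\tag{9}
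$$
where $c_1>0$ depends only on $T$. On $F$, the phase multiplies $\Lambda$ by $e^j\exp(-(e^j-1)(\tau-t_2))\ge e^{j-1}$.

*Step 3: The growth phase.* On $F$, take $\delta$ constant on $(t_3,t_4]$, with integral $n+1-\varsigma\ge0$. All coefficients not yet specified are zero. Put $\Xi=e^{-i}\mathbf 1_F$. Then
$$
A_T\le n+2\ \text{ and }\ \Lambda_T\ge e^{n+\chi/p}\quad\text{on }F,\qquad A_T\le\varsigma+1\quad\text{off }F .\tag{10}
$$

*Step 4: Verification.* Since $\kappa<2$, the estimates (8)–(10) give
$$
\mathbb E[e^{\kappa A_T}\mid I=i]\le e^{-\chi+\kappa(n+2)}+e^{\kappa+1}=e^{2\kappa}+e^{\kappa+1},
$$
$$
\mathbb E[e^{\beta A_T}\Xi^2\mid I=i]\le e^{-\chi+\beta(n+2)-2i}=e^{2\beta}.
$$
For $m<\infty$, we also have $\mathbb E[\nu_\tau^m\mathbf 1_{\{\tau\le T\}}\mid I=i]\le e^{mj-\chi}=1$. For $m=\infty$, we have $j=0$ and $\nu\equiv0$. For $m=2$, we have $\ell=\varsigma=0$ and $\theta\equiv0$.

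These bounds do not depend on $i$. So (E$_{\kappa,m}$) holds and Lemma 3 applies. For $\varepsilon\ge e^{-i}$, (5), (9) and (10) give
$$
R_0(\varepsilon)\ge c_1w_i\,e^{-\chi+n+\chi/p-i}=c_1w_i\,e^{n(1-\kappa/q)-i}=c_1w_i\,e^{-ri}.
$$
If also $\varepsilon<e^{-i+1}$, the right-hand side is at least $c_1e^{-1}w_i\varepsilon^r$. ∎

**Corollary 1.** *Let $\kappa<q$. There are data satisfying (E$_{\kappa,m}$) with $R_0(\varepsilon)\ge c\,\varepsilon^r/\log^2(1/\varepsilon)$ for all small $\varepsilon$. For every positive function $\psi$ with $\psi(0+)=0$, there are data satisfying (E$_{\kappa,m}$) with*
$$
\limsup_{\varepsilon\to0}\frac{R_0(\varepsilon)}{\varepsilon^r\psi(\varepsilon)}=\infty .
$$
*Thus the conclusion $o(\varepsilon^r)$ of Theorem 4 cannot be improved.*

**Proof.** For the first assertion, take $w_i=i^{-2}$. For the second, choose $i_1<i_2<\cdots$ with $\psi(e^{-i_l})\le4^{-l}$. Take $w_{i_l}=2^{-l}$, and $w_i=0$ for all other $i$. ∎

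**Remark 4.** Two questions remain open here. We have not determined the exact Hölder exponent under (B$_{0,b}$) for $b>3/4$. Also, the critical example of Theorem 3(i) has an unbounded intensity, and we do not identify the BMO threshold for general drivers when $\gamma$ is bounded. By Theorems 2(i) and 3(ii), it lies between $3/4$ and $2\log(3/2)$.

## Appendix: Proof of Proposition 1

The method is the usual contraction argument of [6, 8]. By Remark 1 we may replace $\mu$ by $\mu+1$, so that $dA=\alpha^2dt$.

We use the following result [10, Lemmas 3.1–3.3]. Let $\mathsf G$ be optional and regulated, with $\mathbb E\sup_t\mathsf G_t^2<\infty$. Its Snell envelope $\mathsf S$ is a square-integrable martingale minus a non-decreasing process $K$, with $\mathbb EK_T^2<\infty$ and $K^*$ predictable. The measure $dK^*$ is carried by $\{\mathsf S_-=\mathsf G_-\}$, and the right jumps of $K$ occur only on $\{\mathsf S=\mathsf G\}$.

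*Step 1: A driver $g$ that does not depend on $(y,z,u)$.* Put
$$
Q=\int_0^Te^{\beta A_t}\frac{g_t^2}{\alpha_t^2}\,dt\in L^1,\qquad L^\sharp=\sup_te^{\beta A_t}|L_t|\in L^2 .
$$
Two applications of the Cauchy–Schwarz inequality give
$$
\Big(\int_t^T|g_s|\,ds\Big)^2\le\frac{e^{-\beta A_t}}\beta\,Q,\qquad\Big(\int_t^T|g_s|\,ds\Big)^2\le\frac2\beta e^{-\beta A_t/2}\int_t^Te^{\beta A_s/2}\frac{g_s^2}{\alpha_s^2}\,ds .\tag{11}
$$
Apply the quoted result to $\mathsf G=L+\int_0^\cdot g_s\,ds$, and represent the martingale part. This gives $(Y,Z,K,U)$ satisfying (3), with $Y=\mathsf S-\int_0^\cdot g_s\,ds$. At every stopping time $\sigma$,
$$
|Y_\sigma|\le\mathbb E\Big[e^{-\beta A_\sigma}L^\sharp+\int_\sigma^T|g_s|\,ds\ \Big|\ \mathcal F_\sigma\Big].
$$
The first bound in (11) and Doob's inequality show that $Y\in\mathcal S^2_\beta$. The second bound, with Jensen's inequality and Fubini's theorem, gives
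$$
\mathbb E\int_0^Te^{\beta A_t}Y_t^2\,dA_t\le\frac2\beta\,\mathbb E(L^\sharp)^2+\frac8{\beta^2}\,\mathbb EQ<\infty .
$$
Apply Itô's formula for regulated processes to $e^{\beta A}Y^2$, localize, and use the minimality condition. This yields
$$
\mathbb E\int_0^Te^{\beta A}(Z^2+U^2\gamma)\,dt\le\mathbb E\sup_te^{\beta A_t}Y_t^2+2\,\mathbb E\int_0^Te^{\beta A}|Yg|\,dt+2\,\mathbb E[L^\sharp K_T]<\infty .
$$

*Step 2: The fixed point.* Write $\|\phi\|^2=\mathbb E\int_0^Te^{\beta A}\phi^2\,dt$. Consider two solutions with drivers $g$ and $g'$, and denote differences by bars. Minimality gives $\bar Y_-\,d\bar K^*\le0$ and $\bar Y\Delta_+\bar K\le0$. The local martingale in Itô's formula for $e^{\beta A}\bar Y^2$ is a martingale, by the Burkholder–Davis–Gundy inequality. Hence
$$
\beta\|\alpha\bar Y\|^2+\|\bar Z\|^2+\|\sqrt\gamma\,\bar U\|^2\le2\,\mathbb E\int_0^Te^{\beta A}|\bar Y\bar g|\,dt\le(\beta-1)\|\alpha\bar Y\|^2+\frac{\|\bar g/\alpha\|^2}{\beta-1}.
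$$
This proves uniqueness in Step 1.

Now take $g=f(\cdot,y,z,u)$ and $g'=f(\cdot,y',z',u')$. By (A1) and the Cauchy–Schwarz inequality,
$$
|\bar g/\alpha|^2\le\alpha^2\bar y^2+\bar z^2+\gamma\bar u^2 .
$$
So $(y,z,u)\mapsto(Y,Z,U)$ maps $\mathcal S^{2,\alpha}_\beta\times\mathcal H^2_\beta\times\mathcal M^2_{\gamma,\beta}$ into itself and contracts the squared norm by the factor $1/(\beta-1)<1$. Its fixed point is the unique solution of (3).

For the BSDE on $[0,\eta]$, use $K=0$ and $Y_t=\mathbb E[\xi+\int_t^\eta g_s\,ds\mid\mathcal F_t]$. The same estimates apply, because $\int_0^\eta e^{\beta A_t}\xi^2\,dA_t\le e^{\beta A_\eta}\xi^2/\beta$. The existence of a $\mathcal S^2_\beta$ bound follows as before from Doob's inequality [1, 3]. ∎
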